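# Dimension-free bounds on moment ambiguity in multivariate robust stochastic dominance with strongly log-concave factors

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the conservatism of multivariate robust second-order stochastic dominance when the ambiguity set fixes all moments up to degree $2k$. Outcomes are affine in the random factors, and the min-biaffine scalarization has $T$ pieces, whose slopes in the factors have norm at most one. We assume that the true density is at most $M$ times a 1-strongly log-concave density, and that $k$ exceeds a constant multiple of $\log^4(MTk)$. In every dimension, moment ambiguity then changes an expected shortfall by no more than Gaussian noise of variance $O(\log^4(MTk)/k)$ does, up to an additive $1/k$. The bounds are certified by semidefinite programs that use only the moments. If the negative log-density is also smooth with Hessian bounded above, the error is $O(\log^{9/2}(MTk)/k)$. Under a Slater condition, the same rate holds for the optimal value of a convex dominance-constrained problem. The rate is optimal up to logarithmic factors, and sub-Gaussian tails cannot replace the assumption on the density.

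**Keywords** Multivariate stochastic dominance · Moment ambiguity · Min-biaffine scalarization · Sum-of-squares hierarchy · Log-concave distribution · Convergence rate

**Mathematics Subject Classification** 90C15 · 90C22 · 60E15

## 1 Introduction

A second-order dominance constraint requires every risk-averse decision maker to prefer a decision to a benchmark. Dentcheva and Ruszczyński brought such constraints into optimization [1] and treated vector outcomes by linear scalarization [2]. Noyan and Rudolf [3] allowed min-biaffine scalarizations, which are minima of finitely many biaffine functions. Dominance under every member of an ambiguity set was introduced in [4], and its discretization under moment constraints was studied in [5].

Chen, Mei and Liu [6] combined min-biaffine scalarization with distributional robustness. For a fixed moment ambiguity set, they proved that discrete approximations converge, and they left the design of algorithms open. Their model raises a further question: how many moments must be known before the robust constraint is close to the constraint under the true distribution?

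Moment problems admit semidefinite relaxations [7,8], but the general convergence estimates for these deteriorate with the dimension [9]. The closest work on matching moments is that of Klivans, Stavropoulos and Vasilyan [10]. They show that moments up to degree $\widetilde O(T^3)$ determine the Gaussian probability of a polyhedron with $T$ facets to constant accuracy. They also give bounds polynomial in the intrinsic dimension for strictly subexponential laws. Polylogarithmic dependence on size was obtained for Boolean formulas in disjunctive normal form [11,12], and for polyhedra under specially designed pseudorandom distributions [13]. However, a uniform estimate for probabilities from $2k$ Gaussian moments cannot be better than order $k^{-1/2}$ (Remark 6.1).

We show that second-order dominance admits a faster rate, governed by the logarithm of the number of scalarization pieces. Let $\xi$ have a law $P_0$ that is at most $M$ times a 1-strongly log-concave law. Let $f$ be a maximum of $T$ affine functions with slopes of norm at most one, and let $\zeta$ be an independent standard Gaussian vector. Our main result states that every $P$ sharing the moments of $P_0$ up to degree $2k$ satisfies

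$$
|\mathbb E_Pf-\mathbb E f(\xi)|\le \mathbb E f(\xi+s\zeta)-\mathbb E f(\xi)+\delta,
\qquad s=\frac{C\log^2(MTk/\delta)}{\sqrt k},
$$

whenever $0<\delta\le1$ and $s\le1$. The constant $C$ is absolute.

The contribution has four parts. First, the estimate holds in every dimension and allows dependent, non-Gaussian factors. Second, under a smoothness assumption it gives the rate $1/k$ up to logarithms. Third, it holds for semidefinite relaxations, and so yields a safe approximation of the model in [6] with affine outcomes. Fourth, we show that the power of $k$ is optimal, that at least order $\log T$ moments are needed, and that sub-Gaussian laws can require polynomially many moments in $T$.

Several ingredients come from earlier work. Lemma 2.3 is a form of the polynomial approximation theorem for strongly log-concave measures announced by Bizeul and Klartag; see [14] and [15, Appendix H]. It rests on a computation of Klartag and Putterman [16], and we include a proof for completeness. Combining mean-square approximation with algebraic identities to control all moment-matching laws goes back to [11,12]. Smooth substitutes for a maximum are standard; see, for example, [17]. The new steps are an approximate positivity property of moment functionals, and a smooth majorant of $f$ that has this property and lies below the Gaussian smoothing of $f$ up to a negligible error.

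Section 2 contains the assumptions and approximation tools. Section 3 proves approximate positivity, and Section 4 proves the main theorem. Section 5 applies it to dominance-constrained optimization. Section 6 gives the lower bounds, and Section 7 concludes.

## 2 Preliminaries

The factor vector $\xi\in\mathbb R^n$ has true law $P_0$, with expectation $\mathbb E_0$ and mean $\bar\xi$. We write $|\cdot|$ for the Euclidean norm and $\mathcal P_d$ for the real polynomials of degree at most $d$. Throughout, $\zeta$ is an independent standard Gaussian vector, and $f_s(x)=\mathbb Ef(x+s\zeta)$.

A probability measure is *$\lambda$-strongly log-concave* if it has a Lebesgue density $e^{-V}$ with $V-\lambda|x|^2/2$ convex. The value $+\infty$ is allowed for $V$.

**Assumption 2.1** $P_0\le M\mu$ for some $M\ge1$ and some 1-strongly log-concave probability measure $\mu$.

This covers strongly log-concave laws after rescaling, their bounded perturbations, and their conditioning on any event of probability at least $1/M$. Assumption 2.1 is in force in Sections 2–5. The next assumption is used only where stated.

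**Assumption 2.2** $P_0$ has a density $e^{-V_0}$ with $V_0\in C^2(\mathbb R^n)$ and $\nabla^2V_0\preceq\kappa I$, where $\kappa\ge1$.

The ambiguity set is

$$
\mathcal Q_k=\{P:\ \mathbb E_Pv=\mathbb E_0v\ \text{ for all }v\in\mathcal P_{2k}\}.
$$

**Definition 2.1** Let $T\ge2$. A *$T$-piece loss* is a maximum $f=\max_i\ell_i$ of at most $T$ functions $\ell_i(x)=a_i^\top x+b_i$ with $|a_i|\le1$. For such a representation, put

$$
q_f(x)=f(\bar\xi)+\tfrac12+\tfrac12\sum_i\big(a_i^\top(x-\bar\xi)\big)^2,
$$

and define

$$
\overline S_k(f)=\inf\{\mathbb E_0u:\ u\in\mathcal P_{2k},\ u-\ell_i\text{ is a sum of squares for every }i\}, \tag{1}
$$

$$
\underline S_k(f)=\inf\{\Gamma(1):\ \mathbb E_0[\ell_iv^2]\le\Gamma(v^2)\le\mathbb E_0[q_fv^2]\ \text{ for all }i,\ v\in\mathcal P_{k-1}\}. \tag{2}
$$

In (2), $\Gamma$ ranges over linear functionals on $\mathcal P_{2k-2}$.

Both are semidefinite programs. They depend on $P_0$ only through its moments up to degree $2k$.

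**Lemma 2.1** Every $P\in\mathcal Q_k$ satisfies $\underline S_k(f)\le\mathbb E_Pf\le\overline S_k(f)$. The infimum in (1) is attained, and

$$
\overline S_k(f)=\sup\Big\{\sum_j\Lambda_j(\ell_j):\ \sum_j\Lambda_j=\mathbb E_0\text{ on }\mathcal P_{2k},\ \Lambda_j(v^2)\ge0\text{ for }v\in\mathcal P_k\Big\}, \tag{3}
$$

where the $\Lambda_j$ are linear functionals.

*Proof* Every feasible $u$ in (1) majorizes $f$. Since $\ell_i\le f\le q_f$, the functional $\Gamma(v)=\mathbb E_P[fv]$ is feasible in (2). Problem (3) is the semidefinite dual of (1). Its feasible set is bounded. Splitting $\mathbb E_0$ into equal parts gives a strictly feasible point, because $P_0$ has a density. Strong duality gives the remaining claims. □

All these quantities are invariant under translation of $\xi$, so we assume that $\mu$ has mean zero. We write $\|\cdot\|$ for the norm of $L^2(\mu)$. Three known facts will be used.

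**(F1)** A $\lambda$-strongly log-concave law has covariance at most $\lambda^{-1}I$ [18]. Applied to exponential tilts of $\mu$, this gives $\int e^{a^\top x}d\mu\le e^{|a|^2/2}$.

**(F2)** There is an absolute constant $C_0$ such that $\|v\|_{L^4(\mu)}\le C_0^j\|v\|$ for every log-concave $\mu$ and every $v\in\mathcal P_j$ [19].

**(F3)** Suppose that $g$ is holomorphic and bounded by one inside the ellipse with foci $\pm\rho$ and sum of semiaxes $\rho\omega$, where $\omega>1$. Then its Chebyshev truncation of degree $d$ has error at most $2\omega^{-d}/(\omega-1)$ on $[-\rho,\rho]$ [20, Theorem 8.2]. Also, by Chebyshev's extremal inequality, a polynomial of degree at most $d$ bounded by one on this interval is bounded by $(2|y|/\rho)^d$ outside it.

**Lemma 2.2** There is an absolute $C_1\ge1$ such that $\|(a^\top x)v\|\le C_1\sqrt{j+1}\,\|v\|$ whenever $|a|\le1$ and $v\in\mathcal P_j$.

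*Proof* Let $y=a^\top x$ and $\|v\|=1$. For a standard normal variable $g$, (F1) gives

$$
\int e^{y^2/4}d\mu=\mathbb E\int e^{gy/\sqrt2}d\mu\le\mathbb Ee^{g^2/4}=\sqrt2 .
$$

Jensen's inequality, the Cauchy–Schwarz inequality and (F2) yield

$$
\exp\Big(\frac18\int y^2v^2d\mu\Big)\le\int e^{y^2/8}v^2d\mu\le2^{1/4}C_0^{2j}.
$$

Taking logarithms proves the lemma. □

**Lemma 2.3** Let $H$ be measurable with $|H|\le1$, let $t>0$, and put $\psi(x)=\mathbb EH(x+\sqrt t\,\zeta)$. Then

$$
\min_{v\in\mathcal P_d}\|\psi-v\|\le(1+t)^{-(d+1)/2}.
$$

*Proof* It suffices to treat compactly supported $\mu$, without requiring mean zero. Indeed, conditioning on a ball preserves strong log-concavity. As the radius grows, the Gram matrix and the inner products that determine the minimum converge.

Let $g$ be $\psi$ minus its orthogonal projection onto $\mathcal P_d$, and assume $g\ne0$. Let $X\sim\mu$. For $r>0$, let $\mu_r=e^{-V_r}dy$ be the law of $X+\sqrt r\,\zeta$, and set

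$$
u_r(y)=\mathbb E[g(X)\mid X+\sqrt r\,\zeta=y],\qquad \phi(r)=\int u_r^2\,d\mu_r .
$$

Jensen's inequality and injectivity of Gaussian convolution give $0<\phi\le\|g\|^2$. The conditional law of $X$ is $(1+1/r)$-strongly log-concave. Hence, by (F1),

$$
\nabla^2V_r=r^{-1}I-r^{-2}\operatorname{Cov}(X\mid y)\succeq(1+r)^{-1}I. \tag{4}
$$

The spatial derivatives of $u_r$ are bounded, $\nabla V_r$ grows at most linearly, and $\mu_r$ has Gaussian tails. This justifies the integrations by parts below.

Put $\mathcal B=\frac12\Delta-\nabla V_r\cdot\nabla$. Both $e^{-V_r}$ and $u_re^{-V_r}$ solve the heat equation. It follows that $\partial_ru_r=\mathcal Bu_r$, and that

$$
\frac d{dr}\int h\,d\mu_r=\int(\partial_r-\mathcal B)h\,d\mu_r
$$

for $h=u_r^2$ and $h=|\nabla u_r|^2$. These two choices give

$$
\phi'=-\int|\nabla u_r|^2d\mu_r,\qquad
\phi''=\int\big(\|\nabla^2u_r\|_{\rm HS}^2+2\nabla u_r^\top\nabla^2V_r\nabla u_r\big)d\mu_r.
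$$

Let $\mathcal L=\Delta-\nabla V_r\cdot\nabla$. Then $\phi'=\int u_r\mathcal Lu_r\,d\mu_r$, and Bochner's identity reads

$$
\int(\mathcal Lu_r)^2d\mu_r=\int\big(\|\nabla^2u_r\|_{\rm HS}^2+\nabla u_r^\top\nabla^2V_r\nabla u_r\big)d\mu_r .
$$

By (4) and Cauchy–Schwarz, $\phi''\ge(\phi')^2/\phi-\phi'/(1+r)$. Thus $\log\phi$ is a convex function of $\log(1+r)$.

For $r\ge1$, put $z=r^{-1/2}$ and $w=zy$. Then

$$
u_r(y)=\frac{\int g(x)e^{zw^\top x-z^2|x|^2/2}d\mu(x)}{\int e^{zw^\top x-z^2|x|^2/2}d\mu(x)}.
$$

Since $g\perp\mathcal P_d$, the Taylor coefficients of the numerator in $z$ vanish through order $d$. Compactness of the support gives $|u_r(y)|\le Kz^{d+1}e^{K|w|}$, with $K$ independent of $r$ and $y$. Under $\mu_r$, the vector $w$ has the law of $\zeta+zX$. Therefore $\phi(r)=O(r^{-(d+1)})$.

The function $\log\phi(r)+(d+1)\log(1+r)$ is convex in $\log(1+r)$ and bounded above at infinity, so it is nonincreasing. Consequently $\phi(t)\le(1+t)^{-(d+1)}\|g\|^2$. The lemma now follows from

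$$
\|g\|^2=\int g\psi\,d\mu=\int u_tH\,d\mu_t\le\sqrt{\phi(t)}. \qquad\square
$$

## 3 Approximate positivity of moment functionals

The functionals in (2) and (3) need not come from measures. We show that they are nevertheless almost nonnegative on certain holomorphic functions.

Fix $\delta\in(0,1]$ and a sufficiently large absolute constant $A$. Set

$$
N=\frac{MTk}{\delta},\qquad s=\frac{280A\log^2N}{\sqrt k},
$$

and assume $s\le1$. In particular, $k$ and $N$ exceed any prescribed absolute constant when $A$ is large. Define

$$
d=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad
\beta=\frac{\sqrt d}{A\log N},\qquad
\tau=\frac{10\log N}{\beta},\qquad
\varepsilon=N^{-80}.
$$

Since $d\ge k/4$, we have $14\tau\le s\le1$ and $\beta\ge1$. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal P_d$.

Until the proof of Theorem 4.1, let $f$ be a *reduced* $T$-piece loss, meaning that its slopes are distinct and its intercepts lie in $[-N^2,0]$. Put $\Delta_{ij}=|a_i-a_j|\le2$ and

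$$
u_{ij}=\frac{\ell_j-\ell_i}{\Delta_{ij}}\quad(i\ne j),\qquad
\sigma(u)=\frac1{1+e^{-\beta u}}.
$$

A *sigmoid* is a function $\sigma(\pm u_{ij}+r)$ with $r\in\mathbb R$. Consider the tube

$$
\mathcal T=\{z\in\mathbb C^n:\ |\operatorname{Im}u_{ij}(z)|<h\text{ for all }i\ne j\},\qquad h=\frac1{10\beta}.
$$

Let $\mathcal A$ be the real Banach algebra of bounded holomorphic functions on $\mathcal T$ that are real on $\mathbb R^n$, with supremum norm $\|\cdot\|_{\mathcal A}$. Every sigmoid belongs to $\mathcal A$ and has norm at most one.

**Lemma 3.1** Every $\psi\in\mathcal A$ satisfies $\|\psi-\Pi\psi\|\le\varepsilon\|\psi\|_{\mathcal A}$.

*Proof* Assume $\|\psi\|_{\mathcal A}\le1$. Let $t=h/\sqrt d$ and $\omega=\sqrt t(\zeta+\mathrm i\zeta')$, where $\zeta'$ is an independent copy of $\zeta$. Define

$$
E_1=\{\mathrm i\sqrt t\,\zeta'\in\mathcal T\},\qquad
E_2=\{|(a_i-a_j)^\top\omega|<h\Delta_{ij}\text{ for all }i\ne j\}.
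$$

Then $E_2\subset E_1$ and $\Pr(E_2^c)\le T^2e^{-h^2/(2t)}$.

The law of $\omega$ and the event $E_2$ are invariant under multiplication of $\omega$ by a complex number of modulus one. On $E_2$, the disc $\{x+z\omega:|z|\le1\}$ lies in $\mathcal T$ for every real $x$. The mean value property therefore gives

$$
\mathbb E[\psi(x+\omega)1_{E_2}]=\psi(x)\Pr(E_2).
$$

Put $H(x)=\operatorname{Re}\mathbb E[\psi(x+\mathrm i\sqrt t\,\zeta')1_{E_1}]$. Then $|H|\le1$, and $\mathbb EH(x+\sqrt t\,\zeta)$ differs from $\psi(x)$ by at most $2\Pr(E_2^c)$. Lemma 2.3 gives

$$
\|\psi-\Pi\psi\|\le2T^2e^{-h\sqrt d/2}+e^{-h\sqrt d/4}\le3T^2N^{-A/40}\le\varepsilon. \qquad\square
$$

**Lemma 3.2** For every sigmoid $g$ there is $\hat g\in\mathcal P_d$ such that $\|(g-\hat g)v\|\le\varepsilon\|v\|$ for all $v\in\mathcal P_d$.

*Proof* Regard $g$ as a function of $y=a^\top x$, where $|a|=1$. It is holomorphic and bounded by one for $|\operatorname{Im}y|\le1/\beta$. Apply (F3) with $\rho=2eC_1\sqrt{2d}$ and $\omega=1+1/(\beta\rho)$. The resulting polynomial $\hat g$ has error at most

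$$
\varepsilon_0=2\beta\rho\,e^{-d/(2\beta\rho)}
$$

on $[-\rho,\rho]$. Here $d/(\beta\rho)$ is an absolute multiple of $A\log N$, and $\beta\rho\le N$. Thus $\varepsilon_0\le\varepsilon/2$ for large $A$.

The second part of (F3) gives $|g-\hat g|\le\varepsilon_0+3(2|y|/\rho)^d$ on the whole line. Applying Lemma 2.2 $d$ times gives $\|(2y/\rho)^dv\|\le e^{-d}\|v\|$. Finally, $3e^{-d}\le\varepsilon/2$ because $d\ge A\log N$. □

Call a linear functional $\Lambda$ on $\mathcal P_{4d}$ *normalized* if

$$
0\le\Lambda(v^2)\le\|v\|^2\qquad\text{for all }v\in\mathcal P_{2d}.
$$

By Cauchy–Schwarz, $|\Lambda(vv')|\le\|v\|\|v'\|$ for $v,v'\in\mathcal P_{2d}$. For such a functional, put $B(\psi,\psi')=\Lambda(\Pi\psi\cdot\Pi\psi')$. Define the *defect* of $\chi\in\mathcal A$ by

$$
\operatorname{def}(\chi)=\sup\{|B(\chi\psi,\psi')-B(\psi,\chi\psi')|:\ \|\psi\|_{\mathcal A},\|\psi'\|_{\mathcal A}\le1\}.
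$$

This is a continuous seminorm that vanishes on constants.

**Proposition 3.1** Let $\Lambda$ be normalized.

(i) Every sigmoid has defect at most $6\varepsilon$.

(ii) For $\chi,\chi'\in\mathcal A$,

$$
\operatorname{def}(\chi\chi')\le\operatorname{def}(\chi)\|\chi'\|_{\mathcal A}+\|\chi\|_{\mathcal A}\operatorname{def}(\chi').
$$

If $1/\chi\in\mathcal A$, then $\operatorname{def}(1/\chi)\le\|1/\chi\|_{\mathcal A}^2\operatorname{def}(\chi)$.

(iii) If $\operatorname{Re}\chi\ge0$ on $\mathcal T$, $\|\chi\|_{\mathcal A}\le N^{40}$ and $\operatorname{def}(\chi)\le N^{40}\varepsilon$, then $\Lambda(\Pi\chi)\ge-2N^{-10}$.

*Proof* (i) Let $g$ be a sigmoid and $\|\psi\|_{\mathcal A}\le1$. Lemmas 3.1 and 3.2 give

$$
\|\Pi(g\psi)-\hat g\,\Pi\psi\|
\le\|\Pi(g\psi)-g\psi\|+\|g(\psi-\Pi\psi)\|+\|(g-\hat g)\Pi\psi\|
\le3\varepsilon .
$$

Hence both $B(g\psi,\psi')$ and $B(\psi,g\psi')$ are within $3\varepsilon$ of $\Lambda(\hat g\,\Pi\psi\,\Pi\psi')$.

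(ii) For the product, move the two factors across $B$ one at a time. For the reciprocal, apply the definition of $\operatorname{def}(\chi)$ to $\psi/\chi$ and $\psi'/\chi$.

(iii) Let $\gamma=N^{-10}$. The principal square root $q=\sqrt{\chi+\gamma}$ belongs to $\mathcal A$, and

$$
q=\frac1\pi\int_0^\infty\Big(1-\frac r{\chi+\gamma+r}\Big)\frac{dr}{\sqrt r},
$$

with convergence in $\mathcal A$. By (ii),

$$
\operatorname{def}(q)\le\frac{\operatorname{def}(\chi)}\pi\int_0^\infty\frac{\sqrt r\,dr}{(\gamma+r)^2}
=\frac{\operatorname{def}(\chi)}{2\sqrt\gamma}.
$$

Since $B(q,q)\ge0$,

$$
\Lambda(\Pi\chi)+\gamma\Lambda(1)=B(q^2,1)\ge-\operatorname{def}(q)\|q\|_{\mathcal A}\ge-N^{65}\varepsilon .
$$

The claim follows from $\Lambda(1)\le1$. □

## 4 The price of moment ambiguity

We now construct a majorant of $f$ to which Proposition 3.1 applies. Put $\alpha=e^{-\beta\tau}=N^{-10}$ and define

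$$
Z_i=\alpha+\sum_{j\ne i}\sigma(u_{ij}-\tau),\qquad
W=\sum_i\frac1{Z_i},\qquad
p_i=\frac1{Z_iW},
$$

$$
R_{i,t}=\sum_{j:\,\Delta_{ij}>t}\sigma(u_{ij}),\qquad
w_i=\int_0^2\frac{R_{i,t}}{1+R_{i,t}}\,dt,\qquad
F=\sum_ip_i(\ell_i+2\tau w_i).
$$

On $\mathbb R^n$, the $p_i$ form a partition of unity concentrated on nearly maximal pieces. The function $w_i$ measures how far the slopes of competing pieces are from $a_i$.

If $\ell_j(x)=f(x)$, then $Z_j(x)\le\alpha T$. Consequently,

$$
p_i\le\alpha T/Z_i\qquad\text{on }\mathbb R^n. \tag{5}
$$

**Lemma 4.1** On $\mathbb R^n$,

$$
F\le f_s+\alpha T^2,\qquad
f-\sum_ip_i\ell_i\le f_s-f+2\alpha T\sum_i(f-\ell_i).
$$

*Proof* Fix $x$ and an index $o$ with $\ell_o(x)=f(x)$. Put

$$
D=\max\{\Delta_{io}:\ f(x)-\ell_i(x)\le3\tau\Delta_{io}\}.
$$

For an index $i$ attaining $D$, evaluate $f\ge\ell_o+(\ell_i-\ell_o)_+$ at $x+s\zeta$. With $g$ standard normal, this gives

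$$
f_s(x)-f(x)\ge D\,\mathbb E(sg-3\tau)_+\ge D\Big(\frac s{\sqrt{2\pi}}-\frac{3\tau}2\Big)\ge4\tau D. \tag{6}
$$

Call $i$ admissible if $u_{ij}(x)\le\tau$ for all $j\ne i$. For any other index, $Z_i(x)\ge1/2$, so $p_i(x)\le2\alpha T$ by (5). For admissible $i$, we have $\Delta_{io}\le D$ and $f(x)-\ell_i(x)\le\tau D$. Together with (6), this proves the second inequality.

Let $i$ be admissible and $u_{ij}(x)\ge-\tau$. We claim that $\Delta_{ij}\le2D$. This is clear if $\Delta_{jo}\le\Delta_{io}$. Otherwise $\Delta_{ij}\le2\Delta_{jo}$, and

$$
f(x)-\ell_j(x)\le\tau\Delta_{io}+\tau\Delta_{ij}\le3\tau\Delta_{jo}.
$$

Thus $\Delta_{jo}\le D$, which proves the claim.

It follows that $R_{i,t}(x)\le\alpha T$ for $t\ge2D$. Hence $w_i(x)\le2D+2\alpha T$ for admissible $i$, while $w_i\le2$ always. Therefore

$$
F(x)\le f(x)+2\tau(2D+2\alpha T+4\alpha T^2)\le f(x)+4\tau D+\alpha T^2 .
$$

Now apply (6). □

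**Lemma 4.2** For each $j$ we can write $F-\ell_j=\chi_j+e_j$ on $\mathbb R^n$, where $\chi_j\in\mathcal A$ and $\|e_j\|\le N^{-5}$. For every normalized functional, both $p_j$ and $\chi_j$ satisfy the hypotheses of Proposition 3.1(iii).

*Proof* Let

$$
\operatorname{sp}(u)=\int_0^\infty\sigma(u-r)\,dr=\beta^{-1}\log(1+e^{\beta u}).
$$

We use the identities

$$
u=\operatorname{sp}(u)-\operatorname{sp}(-u),\qquad
\sigma(u)-\sigma(u-r)=(1-e^{-\beta r})\sigma(u)\sigma(r-u). \tag{7}
$$

Put $J_{jj}=2\tau w_j$. For $i\ne j$, put $r_{ij}=3N^2/\Delta_{ij}$ and

$$
\begin{aligned}
J_{ij}={}&\tau\big(2w_i-\Delta_{ij}\sigma(u_{ij})\big)
+\Delta_{ij}\int_0^\tau(1-e^{-\beta r})\sigma(u_{ij})\sigma(r-u_{ij})\,dr\\
&+\Delta_{ij}\int_0^{r_{ij}}\sigma(-u_{ij}-r)\,dr .
\end{aligned}
$$

Since $\ell_i-\ell_j=-\Delta_{ij}u_{ij}$, (7) gives the decomposition with

$$
\chi_j=\sum_ip_iJ_{ij},\qquad
e_j=\sum_{i\ne j}p_i\Delta_{ij}\big[\operatorname{sp}(-u_{ij}-r_{ij})-\operatorname{sp}(u_{ij}-\tau)\big].
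$$

*The remainder.* For $0<\lambda\le\beta$ we have $\sigma(u)\le e^{\lambda u}$, and hence $\operatorname{sp}(u)\le e^{\lambda u}/\lambda$. Taking $\lambda=\Delta_{ij}/2$ and using (F1), we obtain

$$
\|\Delta_{ij}\operatorname{sp}(-u_{ij}-r_{ij})\|\le2e^{-N^2}\|e^{(a_i-a_j)^\top x/2}\|\le2e^{1-N^2}.
$$

Next, $\operatorname{sp}(u)/\sigma(u)\le\beta^{-1}+\operatorname{sp}(u)\le2+u_+$. By (5) and $Z_i\ge\sigma(u_{ij}-\tau)$,

$$
p_i\Delta_{ij}\operatorname{sp}(u_{ij}-\tau)\le\alpha T(4+|\ell_i-\ell_j|).
$$

The right side has norm at most $\alpha T(6+N^2)$. Summing over $i$ gives $\|e_j\|\le N^{-5}$.

*Real parts.* Let $\Sigma(\omega)$ be the sector $\{z:|\arg z|\le\omega\}\cup\{0\}$. For $\omega<\pi/2$, it is closed under nonnegative combinations and under reciprocals of nonzero elements. Angles add under multiplication.

On $\mathcal T$, every sigmoid takes values in $\Sigma(0.1)$. So do $Z_i$, $W$, $R_{i,t}$ and $1+R_{i,t}$. Thus $p_i$ and $w_i$ take values in $\Sigma(0.2)$. Moreover,

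$$
2w_i-\Delta_{ij}\sigma(u_{ij})
=\int_0^{\Delta_{ij}}\frac{\big(R_{i,t}-\sigma(u_{ij})\big)+R_{i,t}\,\sigma(-u_{ij})}{1+R_{i,t}}\,dt
+\int_{\Delta_{ij}}^2\frac{2R_{i,t}}{1+R_{i,t}}\,dt .
$$

For $t<\Delta_{ij}$, the difference $R_{i,t}-\sigma(u_{ij})$ is a sum of sigmoids. Hence every $J_{ij}$ takes values in $\Sigma(0.3)$, and $\chi_j$ takes values in $\Sigma(0.5)$. Both $p_j$ and $\chi_j$ therefore have nonnegative real part.

*Norms and defects.* The sector inclusions imply $\alpha\le|Z_i|\le T$, $|W|\ge1/(2T)$ and $|1+R_{i,t}|\ge\max\{1,|R_{i,t}|\}$. Apply Proposition 3.1(i)–(ii) successively, writing $R/(1+R)=1-1/(1+R)$ and using $T\le N/k$:

| Function | Bound on $\Vert\cdot\Vert_{\mathcal A}$ | Bound on the defect |
|---|---|---|
| $1/Z_i$ | $N^{10}$ | $6TN^{20}\varepsilon$ |
| $1/W$ | $2T$ | $24T^4N^{20}\varepsilon$ |
| $p_i$ | $N^{11}$ | $N^{34}\varepsilon$ |
| $w_i$ | $2$ | $12T\varepsilon$ |
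| $J_{ij}$ | $4N^2$ | $20N^2\varepsilon$ |
| $\chi_j$ | $N^{14}$ | $N^{37}\varepsilon$ |

These bounds complete the proof. □

We can now prove the main result.

**Theorem 4.1** There is an absolute constant $C$ with the following property. Suppose that Assumption 2.1 holds, $0<\delta\le1$, and

$$
s=\frac{C\log^2(MTk/\delta)}{\sqrt k}\le1 .
$$

Then every $T$-piece loss $f$ and every $P\in\mathcal Q_k$ satisfy

$$
\mathbb E_0f-\mathbb E_0(f_s-f)-\delta\ \le\ \underline S_k(f)\ \le\ \mathbb E_Pf\ \le\ \overline S_k(f)\ \le\ \mathbb E_0f_s+\delta .
$$

*Proof* Take $C=280A$. By Lemma 2.1, only the outer inequalities need proof.

*Reduction.* Adding a constant to $f$ shifts every term equally. We may therefore assume $b_1=\max_ib_i=0$. Among pieces with equal slopes, keep only a highest one. Then delete the pieces with $b_i<-N^2$. Call the resulting reduced loss $f^\circ$, and put

$$
\pi(x)=\sum_{i:\,b_i<-N^2}\frac{((a_i-a_1)^\top x)^2}{4N^2}.
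$$

The polynomial $y^2/(4N^2)-y+N^2$ is a square. Hence $\ell_1+\pi-\ell_i$ is a sum of squares whenever $b_i<-N^2$. It follows that

$$
f^\circ\le f\le f^\circ+\pi,\qquad
\overline S_k(f)\le\overline S_k(f^\circ)+\mathbb E_0\pi,\qquad
\mathbb E_0\pi\le\frac{MT}{N^2}\le\frac1N. \tag{8}
$$

Construct $p_i$ and $F$ from $f^\circ$. Indices below refer to its pieces.

*Upper bound.* Let $(\Lambda_j)$ be feasible in (3) for $f^\circ$. Since $0\le\Lambda_j(v^2)\le\mathbb E_0v^2\le M\|v\|^2$, each $\Lambda_j/M$ is normalized. Also $\Pi\ell_j=\ell_j$. Lemma 4.2 and Proposition 3.1 give

$$
\Lambda_j(\Pi F-\ell_j)=\Lambda_j(\Pi\chi_j)+\Lambda_j(\Pi e_j)\ge-M(2N^{-10}+N^{-5}).
$$

Summing over $j$ and taking the supremum yields $\overline S_k(f^\circ)\le\mathbb E_0\Pi F+1/N$. By Lemmas 3.1 and 4.2,

$$
|\mathbb E_0(\Pi F-F)|\le\sqrt M\,(N^{40}\varepsilon+N^{-5})\le1/N .
$$

Lemma 4.1 and (8) now give $\overline S_k(f)\le\mathbb E_0f_s+4/N$.

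*Lower bound.* Let $\Gamma$ be feasible in (2) for the original loss $f$, and put $\Lambda_i(v)=\Gamma(v)-\mathbb E_0[\ell_iv]$. We have $f(\bar\xi)\le|\bar\xi|\le\sqrt M$ and $|b_i|\le N^2$. For $v\in\mathcal P_{2d}\subset\mathcal P_{k-1}$, Lemma 2.2 gives

$$
\begin{aligned}
0\le\Lambda_i(v^2)&\le M\int(q_f-\ell_i)v^2d\mu\\
&\le M\big(\sqrt M+1+N^2+C_1\sqrt k+T(C_1^2k+M)\big)\|v\|^2\le N^4\|v\|^2 .
\end{aligned}
$$

Thus $\Lambda_i/N^4$ is normalized, and $\Lambda_i(\Pi p_i)\ge-2N^{-6}$. Since $\sum_i\Pi p_i=1$,

$$
\Gamma(1)\ge\sum_i\mathbb E_0[\ell_i\Pi p_i]-2TN^{-6}.
$$

By Lemma 3.1, replacing every $\Pi p_i$ by $p_i$ changes the sum by at most $TM(1+N^2)N^{40}\varepsilon$. We also have

$$
\mathbb E_0\sum_i(f^\circ-\ell_i)\le\sum_{i,j}\mathbb E_0|\ell_i-\ell_j|\le T^2(N^2+2\sqrt M).
$$

Lemma 4.1 and (8) therefore give

$$
\Gamma(1)\ge2\mathbb E_0f^\circ-\mathbb E_0f^\circ_s-1/N\ge2\mathbb E_0f-\mathbb E_0f_s-3/N .
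$$

Finally, $4/N\le\delta$. □

**Corollary 4.1** Let $L=\log(MTk)$. There is an absolute constant $C'$ such that, under Assumption 2.1 and for $k\ge C'L^4$, every $T$-piece loss satisfies

$$
\mathbb E_0f-\epsilon_k\le\underline S_k(f)\le\overline S_k(f)\le\mathbb E_0f+\epsilon_k,
\qquad \epsilon_k=\frac{C'L^{5/2}}{\sqrt k}.
$$

If Assumption 2.2 also holds, one may take

$$
\epsilon_k=\frac{C'\sqrt\kappa\,L^{9/2}}{k}.
$$

*Proof* Apply Theorem 4.1 with $\delta=1/k$. Recall that $T$ random variables with moment generating functions bounded by $e^{\kappa t^2/2}$ have expected maximum at most $\sqrt{2\kappa\log T}$. In particular, $f_s-f\le s\sqrt{2\log T}$, which proves the first claim.

Under Assumption 2.2, $V_0(x-a)\le V_0(x)-a^\top\nabla V_0(x)+\kappa|a|^2/2$. Exponentiating and integrating gives $\mathbb E_0e^{a^\top\nabla V_0}\le e^{\kappa|a|^2/2}$. For $t>0$, the gradient of $f_{\sqrt t}$ lies in the convex hull of the $a_i$ and has bounded derivatives. Integration by parts gives

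$$
\frac d{dt}\mathbb E_0f_{\sqrt t}
=\tfrac12\mathbb E_0\Delta f_{\sqrt t}
=\tfrac12\mathbb E_0[\nabla f_{\sqrt t}^\top\nabla V_0]
\le\tfrac12\mathbb E_0\max_ia_i^\top\nabla V_0
\le\tfrac12\sqrt{2\kappa\log T}.
$$

Integrating over $0<t<s^2$ proves the second claim. □

## 5 Optimization with multivariate robust dominance constraints

We return to the model of [6]. Let $Z_0$ be a convex set of decisions in a Euclidean space, and let $\varphi$ be a convex objective bounded below on $Z_0$. Let $G(z,\xi)$ and $Y(\xi)$ be the outcome and the benchmark in $\mathbb R^m$. Let $\theta(c,y)$ be a minimum of $T$ biaffine functions, and let $\mathcal D$ be a nonempty set of pairs $(c,\eta)$ of scalarization vectors and thresholds. Define the shortfalls

$$
f^z_{c,\eta}(\xi)=\big(\eta-\theta(c,G(z,\xi))\big)_+,\qquad
f^Y_{c,\eta}(\xi)=\big(\eta-\theta(c,Y(\xi))\big)_+ .
$$

**Assumption 5.1** $G$ is affine in each of $z$ and $\xi$, and $Y$ is affine. For $z\in Z_0$ and $(c,\eta)\in\mathcal D$, the affine pieces of both shortfalls have slopes in $\xi$ of norm at most one.

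Any uniform bound on the slopes can be normalized to one. Both shortfalls are then $(T+1)$-piece losses. The true, robust and semidefinite constraint functions are

$$
\begin{aligned}
v(z)&=\sup_{(c,\eta)\in\mathcal D}\mathbb E_0[f^z_{c,\eta}-f^Y_{c,\eta}],\\
v_k(z)&=\sup_{(c,\eta)\in\mathcal D}\ \sup_{P\in\mathcal Q_k}\mathbb E_P[f^z_{c,\eta}-f^Y_{c,\eta}],\\
\hat v_k(z)&=\sup_{(c,\eta)\in\mathcal D}\big[\overline S_k(f^z_{c,\eta})-\underline S_k(f^Y_{c,\eta})\big].
\end{aligned}
$$

Let $\mathcal F$, $\mathcal F_k$ and $\hat{\mathcal F}_k$ be the subsets of $Z_0$ on which these functions are nonpositive. Let $\vartheta$, $\vartheta_k$ and $\hat\vartheta_k$ be the corresponding infima of $\varphi$.

**Theorem 5.1** Suppose that Assumptions 2.1 and 5.1 hold. Let $k$ and $\epsilon_k$ be as in Corollary 4.1, with $T+1$ in place of $T$; the second value of $\epsilon_k$ requires Assumption 2.2.

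(i) On $Z_0$, we have $v\le v_k\le\hat v_k\le v+2\epsilon_k$. In particular, $\hat{\mathcal F}_k\subset\mathcal F_k\subset\mathcal F$.

(ii) Suppose that $v(\tilde z)\le-\gamma<0$ for some $\tilde z\in Z_0$, and that $2\epsilon_k\le\gamma$. Then

$$
\vartheta\le\vartheta_k\le\hat\vartheta_k\le\vartheta+\frac{2\epsilon_k}{\gamma}\big(\varphi(\tilde z)-\vartheta\big).
$$

The Hausdorff distances between the three feasible sets are at most $(2\epsilon_k/\gamma)\operatorname{diam}Z_0$.

(iii) If $\mathcal D$ is finite, the constraint $\hat v_k(z)\le0$ has a semidefinite representation with $(T+1)|\mathcal D|$ matrix blocks of order $\binom{n+k}{k}$.

*Proof* Part (i) follows from $P_0\in\mathcal Q_k$, Lemma 2.1 and Corollary 4.1.

For (ii), put $\lambda=2\epsilon_k/\gamma$. The function $v$ is convex. If $z\in\mathcal F$, then $z'=(1-\lambda)z+\lambda\tilde z$ satisfies $v(z')\le-2\epsilon_k$, so $z'\in\hat{\mathcal F}_k$ by (i). Both estimates follow from $|z'-z|\le\lambda\operatorname{diam}Z_0$ and convexity of $\varphi$.

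For (iii), the numbers $\underline S_k(f^Y_{c,\eta})$ do not depend on $z$ and are given by (2). For each $(c,\eta)$, introduce $u\in\mathcal P_{2k}$ with $\mathbb E_0u\le\underline S_k(f^Y_{c,\eta})$. Require $u$ minus each piece of $f^z_{c,\eta}$ to be a sum of squares. These pieces are affine in $z$, and the infimum in (1) is attained. This gives the representation. □

**Remark 5.1** A decision in $\hat{\mathcal F}_k$ satisfies the constraints indexed by $\mathcal D$ under every law with the given moments. Assumptions 2.1 and 2.2 are needed only to bound its suboptimality. The required order $k$ has no explicit dependence on $n$ or $m$, although the size of the program depends on $n$.

**Remark 5.2** Replacing $\mathcal Q_k$ by any nonempty subset changes $v_k$ by at most $4\epsilon_k$. This includes the discrete subsets considered in [5,6], with no condition on the spacing of their scenarios.

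## 6 Lower bounds

**Theorem 6.1** For every $k\ge2$, the following hold.

(i) One fixed problem with standard Gaussian $P_0$ on $\mathbb R^2$ satisfies Assumption 5.1, has a point with $v(\tilde z)<0$, and has $\vartheta_k-\vartheta\ge1/(70k)$.

(ii) For the standard Gaussian law on $\mathbb R^{40k}$, there are $P\in\mathcal Q_k$ and a $T$-piece loss with $T\le e^{9k}$ such that $\mathbb E_Pf-\mathbb E_0f\ge2\sqrt k$.

(iii) Let $T=(160k^2)^3$. There is a law $P_0$ on $\mathbb R^T$ satisfying Assumption 2.2 with $\kappa=1$ and

$$
\mathbb E_0e^{a^\top\xi}\le e^{7|a|+19|a|^2}\qquad\text{for all }a,
$$

such that $\mathbb E_P\max_i\xi_i-\mathbb E_0\max_i\xi_i\ge\sqrt{\log T}$ for some $P\in\mathcal Q_k$.

*Proof* (i) Let $r$ be the odd member of $\{k+1,k+2\}$, and let $\nu$ be the $r$-point Gauss–Hermite rule. It matches the standard normal moments through degree $2k$ and has a node at zero. Its nodes are the zeros of a solution of $y''+(r+\frac12-x^2/4)y=0$. By Sturm's comparison theorem, they are at least $\pi/\sqrt{r+1/2}\ge k^{-1/2}$ apart.

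Thus $\eta\mapsto\int(\eta-x)_+d\nu$ is affine on $[0,k^{-1/2}]$. Its Gaussian counterpart has second derivative at least $0.24$ there. Their second differences at the endpoints and midpoint differ by at least $0.06/k$. At one of these three points, the functions therefore differ in absolute value by at least $1/(70k)$.

Minimize $z\in[0,1]$ with $G=z+\xi_1$, $Y=\xi_2$, $\theta(c,y)=y$ and thresholds $\eta\in[0,1]$. Then $\vartheta=0$ and $v(1)<0$. Give one coordinate the law $\nu$, and let the other be an independent standard normal variable. One of the two choices shows that $v_k(z)\ge1/(70k)-z$.

(ii) Let $n=40k$. By Tchakaloff's theorem [21], a law with finite moments through degree $2k$ can be matched through that degree by a law with at most $\binom{n+2k}{2k}$ atoms. Here this gives $P\in\mathcal Q_k$ with at most $(21e)^{2k}\le e^{8.1k}$ atoms $x_j$.

Put $f(x)=\max_jx_j^\top x/|x_j|$, where the maximum is over the nonzero atoms. Then $\mathbb E_0f\le\sqrt{16.2k}$. Hölder's inequality gives

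$$
\mathbb E_Pf=\mathbb E_P|\xi|\ge\frac{(\mathbb E_P|\xi|^2)^{3/2}}{(\mathbb E_P|\xi|^4)^{1/2}}=\frac n{\sqrt{n+2}}\ge\sqrt{39k}.
$$

The difference is at least $2\sqrt k$.

(iii) We use mixtures with moment-matching weights, a familiar device in statistical lower bounds [22]. Let $r=2k$, and let

$$
K(\omega)=\frac{\sin^2(r\omega/2)}{r\sin^2(\omega/2)}
$$

be the Fejér kernel. It has degree $r-1$, mean one and $K(0)=r$. For $\iota\in\{0,1\}$, give the points $\omega=\pi(j+\iota/2)/r$, $0\le j<2r$, the probabilities $K(\omega)/(2r)$. Put $p=T^{-2/3}\sin^2(\omega/2)$. Both equally spaced rules are exact for trigonometric polynomials of degree below $2r$. Hence the two laws of $p$ have the same first $r$ moments.

Given $p$, let $X$ have $T$ independent Bernoulli$(p)$ coordinates, and set $\xi=6\sqrt{\log T}\,X+\zeta$. Let $P_0$ and $P$ be the laws obtained for $\iota=0$ and $\iota=1$. Conditional moments of degree at most $r$ are polynomials in $p$ of degree at most $r$, so $P\in\mathcal Q_k$.

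Under $P_0$, we have $p=0$ with probability $1/2$. Under $P$, we always have $Tp\ge T^{1/3}/(4r^2)=10$. Therefore

$$
\mathbb E_0\max_i\xi_i\le(3+\sqrt2)\sqrt{\log T},\qquad
\mathbb E_P\max_i\xi_i\ge6(1-e^{-10})\sqrt{\log T}.
$$

A finite mixture of Gaussians with identity covariance satisfies $\nabla^2V_0\preceq I$, by the identity in (4). Finally, the Kearns–Saul inequality [23] states that, for $0<p<1/2$,

$$
\mathbb E[e^{t(X_i-p)}\mid p]\le\exp\frac{(1-2p)t^2}{4\log((1-p)/p)}.
$$

Here $\log((1-p)/p)\ge\frac12\log T$ and $6p\sqrt{T\log T}\le7$. Multiplying over coordinates and including the Gaussian term gives the stated bound. The case $p=0$ is immediate. □

**Remark 6.1** The rule in (i) gives no mass to $(0,k^{-1/2})$, so its distribution function has error at least of order $k^{-1/2}$. The rate $1/k$ thus cannot be obtained by integrating a uniform bound on probabilities. Part (ii) shows that no dimension-free guarantee holds for all 1-Lipschitz concave utilities. The bound on the number of pieces supplied by min-biaffine scalarization is essential.

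## 7 Conclusion

For laws dominated by a multiple of a strongly log-concave law, and for $k$ above a polylogarithmic threshold, we bounded the effect of moment ambiguity on piecewise affine convex losses by the effect of a small Gaussian perturbation. With a smooth log-density and a Slater condition, this determines the worst-case convergence rate of the robust dominance problem with affine outcomes: it is $1/k$ up to logarithms, in every dimension. A semidefinite hierarchy attains the same rate.

The powers of the logarithm are not shown to be optimal. Assumption 2.2 excludes compactly supported laws, for which Corollary 4.1 gives only the rate $k^{-1/2}$ up to logarithms. We have also treated the moments as exactly known. Sharper logarithms, faster rates in the presence of a boundary, and estimated moments remain to be studied.
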